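\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\ep}{\epsilon}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\hs}{\mathrm{HS}}

\begin{document}

\title{Random Band Matrices with Preferential Basis and the\\
Pair Localization Length in a Chain with\\
Weak Disorder and Weak Random Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two bosons in an Anderson chain with Gaussian disorder of variance
$1/L$, so that the one--particle localization length $L_1$ is of order $L$.
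The on--site interaction has independent centered Gaussian strengths of
variance $U^2=g/L$, and the one--particle states near the band edges are
projected out. We let $L\to\infty$ with $g$ and the ratio of the chain length
to $L$ fixed. We prove that the pair Green's function at a random energy is
then described, on the scale of the two--particle level spacing, by a
Gaussian band matrix with a Poisson diagonal, that is, by a random band matrix
with preferential basis. For large $g$ we deduce that the coarse--grained
correlator of the pair eigenfunctions stays above $g^{-o(1)}$ up to the
distance $g^{1-o(1)}L$. Without interaction it decays exponentially on the
scale $L$. This proves, in the above limit and up to a factor $g^{o(1)}$, the
lower bound in Shepelyansky's law $L_2\sim U^2L_1^2$.
\end{abstract}

Random band matrices (RBM) with a preferential basis (PB) owe much of their
interest to the problem of two interacting particles in a random potential.
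Dorokhov \cite{dor}, for a bound pair, and Shepelyansky \cite{shep}, for a
contact interaction $U$, predicted that a pair can propagate far beyond the
one--particle localization length $L_1$. Shepelyansky wrote the Hamiltonian in
the basis of product states and treated its entries as independent. This gives
an RBM with a strongly fluctuating diagonal and the pair localization length
$L_2\sim U^2L_1^2$, which Imry \cite{imry} also obtained by scaling. The
ensemble was examined numerically in \cite{js}. Frahm and M\"uller--Groeling
\cite{fmg} and Fyodorov and Mirlin \cite{fm} analyzed it by supersymmetry and
found the localization length $\xi\sim b^2/W_b^2$ for bandwidth $b$ and
diagonal fluctuations $1\ll W_b\ll\sqrt b$. A more realistic variance profile,
still with independent entries, was treated in \cite{fmp}. Whether the chain
is really described by such a matrix has been disputed \cite{vrs,ps}, and so
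has the size of the effect \cite{owm,rs,kkf}. The difficulty is that in a
chain of $N$ sites about $N^2$ pair levels and $N^4$ matrix elements are
functions of only $O(N)$ random numbers. On the rigorous side there are proofs
of localization for interacting particles \cite{cs,aw}, and the localization
length $b^{2+o(1)}$ is established for ordinary RBM with independent entries
\cite{yy,er,dro}. We know of no proof that the interaction increases the
localization length in the Anderson chain.

The present letter derives the RBM with PB from the Anderson chain as a scaling
limit, and proves the enhancement with the predicted exponent as a lower
bound. There are three restrictions. The interaction strength varies randomly
from site to site, a case to which Shepelyansky's estimate applies equally
\cite{vrs}. The states near the band edges, whose localization length is much
shorter than in the bulk, are removed. Finally, the predicted enhancement
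factor $U^2L_1$ is arbitrarily large but is held fixed while $L_1\to\infty$.
Nothing is assumed about the statistics of the one--particle levels or
eigenfunctions.

Let $L$ and $R$ be positive integers and $N=RL$. The one--particle Hamiltonian
on $\{1,\dots,N\}$ is
\begin{equation}
(h\psi)(x)=\psi(x+1)+\psi(x-1)+L^{-1/2}v_x\psi(x),\qquad \psi(0)=\psi(N+1)=0,
\end{equation}
with independent standard Gaussian $v_x$. Its eigenvalues are $\ep_\alpha$ and
its real normalized eigenvectors are $\psi_\alpha$. Fix a compact interval
$J\subset(-2,2)$ of positive length, on which $L_1\simeq(8-2\ep^2)L$. The
two--particle space is spanned by the symmetrized products
$p=\{\alpha,\beta\}$ with $\ep_\alpha,\ep_\beta\in J$. Put
$E_p=\ep_\alpha+\ep_\beta$ and $\phi_p=\sqrt2\,L\,\psi_\alpha\psi_\beta$
(without $\sqrt2$ if $\alpha=\beta$). Double occupation of the site $x$ costs
the energy $U\omega_x$, where the $\omega_x$ are further independent standard
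Gaussians. Thus
\begin{equation}\label{H}
H_{pq}=E_p\delta_{pq}+\frac U{L^2}\sum_x\omega_x\phi_p(x)\phi_q(x),
\qquad U^2=\frac gL .
\end{equation}
A product of two overlapping orbitals is coupled to $b\sim L^2$ others. Their
energies are $L^{-2}$ apart and the couplings are of order $\sqrt g\,L^{-2}$,
so $g$ is the parameter $b/W_b^2$ of \cite{fmg}. The case $g\ll1$ is the
perturbative regime of that paper. The case $g\gg1$ is its regime of
overlapping resonances, where one expects $L_2/L_1\sim g$.

We measure the extent of the eigenvectors $\Psi$ of $H$ by their correlator.
The amplitude for both particles to be at $x$ is
$\Psi(x,x)=L^{-1}\sum_p\Psi_p\phi_p(x)$. Let $I_j=(j-1,j]$ for $1\le j\le R$,
and write $x\in j$ if $x/L\in I_j$. Fix a compact interval $\cE$ of positive
length in the interior of $2J$. For a real orthonormal eigenbasis set
\begin{equation}
P_j(\Psi)=\sum_{x\in j}\Psi(x,x)^2,\qquad
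Q(j,l)=\frac1L\sum_{\Psi:\,E_\Psi\in\cE}\sqrt{P_j(\Psi)P_l(\Psi)} .
\end{equation}
Since $\sum_\Psi P_j(\Psi)\le L$, we always have $Q\le1$.

\begin{theorem}\label{main}
There are $C,c,g_0>0$, depending only on $J$ and $\cE$, such that the
following holds for all $R$ and all $1\le j,l\le R$.

{\rm(i)} If $g=0$ and the product eigenbasis is used, then
$\limsup_{L\to\infty}\EE\,Q(j,l)\le Ce^{-c|j-l|}$.

{\rm(ii)} If $g\ge g_0$, $\ell=\sqrt{\ln g}$ and $|j-l|\le g\,e^{-C\ell}$, then
\[
\liminf_{L\to\infty}\ \PP\Big(\sum_{|n-l|\le C\ell}Q(j,n)\ge e^{-C\ell}\Big)
\ge1-e^{-\ell}.
\]
\end{theorem}

In particular, if $R\ge g$, a bound $\EE Q(j,l)\le C'e^{-|j-l|L/L_2}$ with a
fixed $C'$ can hold for large $L$ only if
$L_2\ge g^{1-o(1)}L=g^{-o(1)}U^2L^2$.

We next describe the limiting matrix. For $\ep\in J$, $u\in[0,R]$ and a
standard two--sided Brownian motion $Z$, let $\mu$ be the probability density
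on $[0,R]$ with
\begin{equation}\label{shape}
\mu(y)\propto\exp\Big(-\frac\tau4|y-u|+\sqrt{\frac\tau2}\,Z(y-u)\Big),\qquad
\tau=\tau(\ep)=\frac4{4-\ep^2}.
\end{equation}
Let $\Theta_\ep$ be the distribution of $\mu$ under the measure
$du\,\PP(dZ)/(\pi\sqrt{4-\ep^2})$. Put
$\mu_\alpha(y)=L\psi_\alpha(\lceil Ly\rceil)^2$, regarded as a measure. We use
a theorem of Rifkind and Vir\'ag \cite[Theorem 3.1]{rv}. For $0<|\ep|<2$ the
point process $\Xi(\ep)=\{(L(\ep_\alpha-\ep),\mu_\alpha)\}$, shifted by an
independent variable uniform over one mean spacing, converges in law to a
process of intensity $ds\,\Theta_\ep(d\mu)$.

The \emph{mark} of $p$ is the unordered pair
$m_p=\{(\ep_\alpha,\mu_\alpha),(\ep_\beta,\mu_\beta)\}$. For $E\in2J$ we put
on the marks $\{(\ep,\mu),(E-\ep,\mu')\}$ the finite measure
\begin{equation}
\nu=\nu_E=\tfrac12\,\mathbf 1(\ep,E-\ep\in J)\,d\ep\;
\Theta_\ep(d\mu)\,\Theta_{E-\ep}(d\mu'),\qquad\text{and we set}\quad w=2\mu\mu' .
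\end{equation}
By (\ref{shape}), $\Lambda=(1+\sup w)^{1/2}$ has all moments under $\nu$,
uniformly in $E$. Take a Poisson process of points $(e_p,m_p)$ with intensity
$\mathbf 1(|e|\le\Delta)\,de\,d\nu$, and define
\begin{equation}\label{ens}
\mathcal H_{pq}=e_p\delta_{pq}+\zeta_{pq},\qquad
\EE\,\zeta_{pq}^2=g\int_0^Rw_pw_q\,dy\quad(p\ne q),\qquad
\cG=(\mathcal H-z)^{-1}.
\end{equation}
Here $\zeta$ is real symmetric with zero diagonal. Given the points, its
entries above the diagonal are independent centered Gaussians. This is an RBM
with PB. Let $W_j=\diag(w_p(I_j))$, where $w(I)=\int_Iw$. We compare $\cG$
with the pair Green's function used in \cite{owm},
\[
G(x,x')=\sum_\Psi\frac{\Psi(x,x)\Psi(x',x')}{E_\Psi-E-z/L^2}.
\]

\begin{theorem}\label{limit}
Fix $R$, $g\ge0$ and $z$ with $\eta=\im z>0$. Let $E$ be uniform on $2J$ and
independent of $v$ and $\omega$. As $L\to\infty$, the random vector
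\[
\Big(E,\ \ L^{-1}\sum_{x\in j}\im G(x,x),\ \
L^{-2}\sum_{x\in j,\,x'\in l}|G(x,x')|^2\Big)_{j,l}
\]
converges in law. The vector
$(E,\ \im\tr W_j\cG,\ \tr W_j\cG W_l\cG^*)_{j,l}$ converges to the same law as
$\Delta\to\infty$.
\end{theorem}

We prove Theorem \ref{limit} first. We show that the pair levels near $E$ form
a Poisson process, and then that the remaining levels only shift the diagonal.
Until that proof is complete, constants may depend on $J,R,g,z$.

We begin with regularity of the one--particle states. Let $T_x(\ep)$ be the
transfer matrix taking $(\psi(1),\psi(0))$ to $(\psi(x+1),\psi(x))$, and let
$T^0_x(\ep)$ be the same matrix for $v=0$. Let $M(\ep)\ge1$ be the norm of
$Y_x=(T_x^0)^{-1}T_x$ in the H\"older space $C^{1/3}[0,R]$, as a linearly
interpolated function of $x/L$. Write $M_\alpha=M(\ep_\alpha)$ and
$\ep_\alpha=2\cos k_\alpha$.

\begin{lemma}\label{reg}
The following holds for energies in a fixed compact subinterval of $(-2,2)$.

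{\rm(a)} If the energy and each value of the potential change by at most
$s/L$, where $s\le cM^{-2}$, then $M$ changes by at most $CsM^3$.

{\rm(b)} We have
$\sqrt L\,\psi_\alpha(x')=\sqrt2\,\im\big(a_\alpha(x/L)e^{ik_\alpha x'}\big)$
for $x'=x,x+1$, with $\|a_\alpha\|_{C^{1/3}}\le CM_\alpha^2$. All other
eigenvalues are at distance at least $cM_\alpha^{-4}/L$ from $\ep_\alpha$.

{\rm(c)} For $r\ge0$ and an interval $I$ of length $1/L$, every moment of
$\sum_{\ep_\alpha\in I}M_\alpha^r$ is bounded uniformly in $I$ and $L$.
\end{lemma}

\begin{proof}
Write the perturbed transfer matrix as $T_x\Pi_x$. Since $\det T_x=1$, we have
$\|\Pi_x-\Pi_{x-1}\|\le CsM^2L^{-1}\|\Pi_{x-1}\|$. Hence $\Pi-1$ has Lipschitz
norm $O(sM^2)$ on $[0,R]$. The same holds for $T^0$, and (a) follows.

The amplitude $a_\alpha$ is a normalized real--linear image of the first
column of $Y$, whose length lies between $c/M$ and $M$. A change of energy by
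$s/L$ changes the solution with initial data $(1,0)$ by $O(sM^4)$ in relative
$\ell^2$ norm. Two such solutions cannot be orthogonal if $s\le cM^{-4}$. This
gives (b).

Finally $Y_x=(1+L^{-1/2}v_xC_x)Y_{x-1}$ with bounded deterministic matrices
$C_x$. The inequalities of Burkholder and Gronwall give
$\EE\|Y_x-Y_{x'}\|^r\le C_r|(x-x')/L|^{r/2}$. By Kolmogorov's criterion all
moments of $M(\ep)$ are bounded. By (a) and (b), the $\ep_\alpha$ lie in
disjoint intervals of length $cM_\alpha^{-4}/L$ on which $M\ge M_\alpha/2$. So
the sum in (c) is at most $CL\int M^{r+4}d\ep$, integrated over the
$1/L$--neighborhood of $I$.
\end{proof}

For the chain we write $F_p=L(E_p-E)$, $e_p=LF_p$ and
$M_p=\max(M_\alpha,M_\beta)$. Then $|\phi_p|\le CM_p^4$. Integration over $E$
and Lemma \ref{reg}(c) give, for $f\ge0$,
\begin{equation}\label{first}
\EE\int dE\sum_pM_p^r f(e_p)\le C_r\int f(e)\,de .
\end{equation}
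We also use an elementary fact about $k(\ep)=\arccos(\ep/2)$, seen by
differentiation:
\begin{equation}\label{nonres}
\text{for $E\ne0$ and $(n,n')\ne(0,0)$, the analytic function
$nk(\ep)+n'k(E-\ep)$ is not constant.}
\end{equation}
Call $f(e,m)$ a test function if it is Lipschitz, takes values in $[0,1]$, and
vanishes when $|e|$ is large or one of the two energies is outside $J$. For
the measures $\mu$ we use the Wasserstein distance. Write
$\bar f=\int f\,de\,d\nu$. We first count pairs on the scale of the
one--particle level spacing.

\begin{lemma}\label{lln}
For fixed $E\ne0$ and $\theta>0$, the variable
$X_\theta=(\theta L)^{-1}\sum_pf(F_p/\theta,m_p)$ tends to $\bar f$ in mean
square.
\end{lemma}

\begin{proof}
Choose $\ep,\ep'$ independently and uniformly in $J\cap(E-J)$. Consider the
energies $\ep,E-\ep,\ep',E-\ep'$, with wave numbers $k_1,\dots,k_4$. Almost
surely their moduli are distinct and nonzero. We claim that, given
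$(\ep,\ep')$, the four processes $\Xi$ are independent in the limit.

At the energy $2\cos k+s/L$ write $\psi(x')=\im(a_xe^{ikx'})$ for $x'=x,x+1$.
The eigenvalue equation becomes
\[
a_x=a_{x-1}+\frac i{2\sin k}\Big(\frac{v_x}{\sqrt L}-\frac sL\Big)
\big(a_{x-1}-\bar a_{x-1}e^{-2ikx}\big),\qquad a_0=1,\qquad
\im\big(a_Ne^{ik(N+1)}\big)=0 .
\]
The Gaussian walks with steps $L^{-1/2}v_x$ and $L^{-1/2}v_xe^{-2ik_nx}$
converge to a real Brownian motion $B_0$ and complex Brownian motions
$B_1,\dots,B_4$, all independent. Each amplitude converges, locally uniformly
in $(y,s)$, to the solution of
\[
da=\frac i{2\sin k_n}\big[(dB_0-s\,dy)\,a-\bar a\,dB_n\big],
\]
by \cite[Theorem 2]{kvv} and \cite[Theorem 2.1]{rv}. The convergence holds
jointly with the driving walks \cite{kp}, hence jointly in $n$.

Substitute $a=be^{iB_0/(2\sin k_n)}$. The equation for $b$ is driven only by
$\int e^{-iB_0/\sin k_n}dB_n$. These four processes are again independent
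Brownian motions, independent of $B_0$. The profiles are proportional to
$|b|^2$, and $B_0$ now enters only through the terminal phase
$(N+1)k_n+B_0(R)/(2\sin k_n)$. By (\ref{nonres}) and the Riemann--Lebesgue
lemma, the phases $(N+1)k_n$ become uniform, independent of each other and of
all other variables. Convergence of the amplitudes and terminal phases implies
convergence of the point processes \cite[Lemma 3.4]{rv}. This proves the
claim. Since $\ep$ has a density, a further shift by $O(1/L)$ does not change
the limit. Each limit therefore has intensity $ds\,\Theta$.

Up to the negligible terms with $\alpha=\beta$, we have
\[
X_\theta=\int d\ep\,\frac1{2\theta}\sum_{\alpha,\beta}
\mathbf 1\big(0\le L(\ep_\alpha-\ep)<1\big)\,f(F_p/\theta,m_p).
\]
The integrand is a function of $\ep$, $\Xi(\ep)$ and $\Xi(E-\ep)$, with
bounded moments by Lemma \ref{reg}(c). Hence $\EE X_\theta\to\bar f$ and
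$\EE X_\theta^2\to\bar f^2$.
\end{proof}

To go from the scale $1/L$ to the scale $1/L^2$ we move the pair levels
independently by changing the potential. Klopp \cite{klopp} used gradients of
eigenvalues in a similar way. The gradient of $F_p$ is
$\varrho_p=L(\psi_\alpha^2+\psi_\beta^2)$. The next proof adapts the
biorthogonality relation for squared eigenfunctions from inverse spectral
theory \cite{pt}.

\begin{lemma}\label{grad}
Given $K$ and $r$, there is $c>0$ such that for large $L$, any potential and
$|E|\ge1/K$ the following holds. If $p_1,\dots,p_r$ are distinct,
$M_{p_n}\le3K$ and $|F_{p_n}|\le c$, then
\[
L^{-1}\sum_x\Big(\sum_nc_n\varrho_{p_n}(x)\Big)^2\ge c\sum_nc_n^2
\qquad\text{for all real }c_n .
\]
\end{lemma}

\begin{proof}
For small $c$ the pairs share no index, by Lemma \ref{reg}(b). Suppose that
the left side tends to zero along a sequence with $L\to\infty$ and
$\sum c_n^2=1$. Pass to a subsequence on which the coefficients and energies
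converge, the amplitudes converge uniformly, and all numbers
$L(\ep_\alpha-\ep_\beta)$ converge in $[-\infty,\infty]$. Discard the pairs
whose coefficient tends to zero.

Assume $\lim E>0$; the other case is symmetric. Let $\alpha$ be a remaining
index with the largest limiting energy $\ep_*>0$. No index has limiting energy
$-\ep_*$, since its partner would have a limiting energy above $\ep_*$. Now
\[
L\psi_\beta^2=|a_\beta|^2-\re\big(a_\beta^2e^{2ik_\beta x}\big).
\]
Multiply $\sum c_n\varrho_{p_n}$ by $e^{-2ik_\alpha x}$ and take the weak
limit. Only indices with $\ep_\beta-\ep_\alpha=O(1/L)$ survive. We obtain
\begin{equation}\label{dep}
\sum_\beta c'_\beta b_\beta^2=0,\qquad
b_\beta(y)=\lim a_\beta(y)e^{iL(k_\beta-k_\alpha)y},
\end{equation}
with real nonzero $c'_\beta$.

Let $b'$ be the limiting amplitude of the solution at energy $\ep_\alpha$ with
initial data $(0,1)$. The Wronskian $\im(\bar b_\alpha b')$ is a nonzero
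constant. The increment of the Wronskian of two solutions is their product
times their energy difference. In the limit this reads
\[
\frac d{dy}\im(\bar b_\beta b)=s_\beta\re(\bar b_\beta b)
\quad(b=b_\alpha,b'),\qquad
s_\beta=\lim\frac{L(\ep_\beta-\ep_\alpha)}{2\sin k_\alpha}.
\]
Thus $\im(\bar b_\beta b_\alpha)\im(\bar b_\beta b')$ has derivative
$s_\beta\im(\bar b_\beta^2b_\alpha b')$. It vanishes at $y=0,R$ by the
boundary conditions. For $\beta\ne\alpha$ we have $s_\beta\ne0$, so
$\int\im(\bar b_\beta^2b_\alpha b')=0$. For $\beta=\alpha$ this integral is
$\im(\bar b_\alpha b')\int|b_\alpha|^2\ne0$. This contradicts (\ref{dep}).
\end{proof}

\begin{lemma}\label{poisson}
Let $E$ be uniform on $2J$. Jointly with $E$, the points $(e_p,m_p)$ converge
in law to a process which, given $E$, is Poisson with intensity $de\,d\nu_E$.
\end{lemma}

\begin{proof}
Let $\chi_p=\chi(M_p/K)$, where $0\le\chi\le1$ is Lipschitz, equals $1$ on
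$[0,1]$ and vanishes beyond $2$. For a test function $f$ and fixed
$|E|\ge1/K$ put
\[
\Phi_r(\theta)=(\theta L)^{-r}\,\EE\sum_{p_1,\dots,p_r\ \rm distinct}\
\prod_{n=1}^r\chi_{p_n}f(F_{p_n}/\theta,m_{p_n}).
\]
The factorial moments we need are the $\Phi_r(1/L)$. We claim that, for large
$L$ and small $\theta\ge1/L$,
\begin{equation}\label{scale}
|\Phi_r(\theta)-\Phi_r(1/L)|\le C_{K,r,f}\,\theta .
\end{equation}

Use a partition of unity, Lipschitz in $L\ep$, to confine the lower energy of
each pair to an interval of length $2/L$. This produces $O(L^r)$ terms. In
each term the $2r$ wave numbers lie within $O(1/L)$ of deterministic values
$k$. Cut $[0,R]$ into short intervals. Let $V_1,\dots,V_d$ be the products of
their indicator functions with $1$, $\cos2kx$ and $\sin2kx$ for these values
of $k$. The number $d$ depends only on $K$ and $r$. By Lemma \ref{reg}(b) we
can choose the intervals so that each $\varrho_{p_n}$ is uniformly as close as
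we wish to a combination of the $V$'s with bounded coefficients. Since
$\sum V_nV_n^T\le dN$, we may write
\[
v=v'+(dN)^{-1/2}\sum_{n=1}^dt_nV_n ,
\]
where $t\in\mathbb R^d$ is standard Gaussian and independent of the Gaussian
vector $v'$. Condition on $v'$.

A unit change of $t$ changes the potential by $O(1/L)$. Consider a value of
$t$ at which a given tuple has nonzero cutoffs and
$F=(F_{p_1},\dots,F_{p_r})$ is small. On a ball of fixed radius around it, the
eigenvalues involved are isolated on the scale $1/L$, by Lemma \ref{reg}. So
the first two derivatives of $F$ are bounded there, and the cutoffs and marks
are Lipschitz in $t$. Only boundedly many tuples occur in such a ball.
Moreover
\[
\partial F_p/\partial t_n=(dR)^{-1/2}L^{-1}\sum_x\varrho_p(x)V_n(x),
\]
so Lemma \ref{grad} bounds all $r$ singular values of the differential of $F$
from below.

On each ball, complete $F$ by linear functions to a system of coordinates.
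Then sum over a smooth partition of unity in $t$; the Gaussian weight makes
the sum converge. It follows that the law of $F$, weighted by the cutoffs and
by $\prod_nf(e_n,m_{p_n})$ and summed over tuples, has a Lipschitz density
$\pi_e$ near $0$. Its Lipschitz constant is uniform in $L$, $v'$ and
$e\in\mathbb R^r$. The term under consideration contributes
$L^{-r}\EE\int\pi_e(\theta e)\,de$ to $\Phi_r(\theta)$, where $e$ ranges over
a bounded set. Summing the $O(L^r)$ terms proves (\ref{scale}).

Let $X_\theta'\le X_\theta$ be the sum in Lemma \ref{lln} with the factors
$\chi_p$ inserted. For fixed $\theta$ and $K$ it is bounded, and
$\Phi_r(\theta)=\EE(X'_\theta)^r+O(1/L)$. By (\ref{first}),
$\EE\int(X_\theta-X'_\theta)\,dE\le C/K$. We apply Lemma \ref{lln} and
(\ref{scale}), and let $\theta\to0$ after $L\to\infty$. This gives
\[
\limsup_{L\to\infty}\int_{E\in2J,\ |E|\ge1/K}|\Phi_r(1/L)-\bar f^r|\,dE
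\le C_{r,f}/K .
\]
The partial sums of $\sum_r(-1)^r\Phi_r(1/L)/r!$ bound
$\EE\prod_p(1-\chi_pf(e_p,m_p))$ alternately from above and below. Removing
the $\chi_p$ costs $C/K$ in $L^1(dE)$. Let $L$, then $K$, then the order of
the partial sums tend to infinity. We get
$\EE\prod_p(1-f(e_p,m_p))\to e^{-\bar f}$ in $L^1(dE)$. Pairs with an energy
within $\delta$ of an end of $J$ have $E$--averaged intensity $O(\delta)$, by
Lemma \ref{reg}(c). The lemma follows.
\end{proof}

Lemma \ref{poisson} also tells us how to average over sites. By
(\ref{first}), the $M_p$ with $|e_p|\le\Delta$ are tight. Along subsequences
we may therefore assume that these finitely many points converge almost
surely, and that their amplitudes converge uniformly, with
$|a_\alpha|^2\to\mu_\alpha$. By (\ref{nonres}), the limiting wave numbers and
$\pi$ are rationally independent. Consider a polynomial in these $\phi_p(x)$
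whose coefficients are continuous in $y=x/L$. Its sum $L^{-1}\sum_x$ converges
to $\int dy\,\EE_\xi$ after the substitution
\begin{equation}\label{rule}
\phi_p(x)\ \longrightarrow\ \sqrt{w_p(y)}\,\xi_p,\qquad
\xi_p=2\cos\vartheta_p\cos\vartheta_p' ,
\end{equation}
where all angles are independent and uniform. The $\xi_p$ are independent,
symmetric and bounded, with $\EE\xi_p^2=1$ and $\EE\xi_p^4=9/4$.

We turn to the levels with $|e_p|>\Delta$. The pair Green's function without
interaction is the $N\times N$ matrix $A=\sum_p\phi_p\phi_p^T/(e_p-z)$. For
such matrices we use
\[
\|X\|_4^4=N^{-2}\sum_{x,x'}|X_{xx'}|^4,\qquad
\|X\|_{\rm d}^2=N^{-1}\sum_x|X_{xx}|^2,\qquad
\|X\|_*=\|X\|_4+\|X\|_{\rm d}.
\]
We recall that the Hilbert transform $\tilde u$ of a function $u$ with values
in $\ell^q$, $1<q<\infty$, obeys the weak type inequality \cite{bcp}
\begin{equation}\label{weak}
\big|\{E:\|\tilde u(E)\|>s\}\big|\le\frac{C_q}s\int\|u(E)\|\,dE .
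\end{equation}

\begin{lemma}\label{far}
For every $\delta>0$ there is a bounded continuous real function $a_0(E,y)$
with the following property. Put
\[
A_0=\diag\big(a_0(E,x/L)\big),\qquad
A'=A_0+\sum_{|e_p|\le\Delta}\frac{\phi_p\phi_p^T}{e_p-z}.
\]
Then $\limsup_L\PP(\|A-A'\|_*>\delta)\le\delta$ for all large $\Delta$.
\end{lemma}

\begin{proof}
Set $A[f]=\Delta^{-1}\sum_pf(e_p/\Delta)\phi_p\phi_p^T$ and
$\bar w(E,y)=\int w(y)\,d\nu_E$. We first show that, for integrable $f$,
\begin{equation}\label{L1}
\lim_{\Delta\to\infty}\limsup_{L\to\infty}\ \EE\int_{\mathbb R}
\Big\|A[f]-\Big(\int f\Big)\diag\bar w(E,x/L)\Big\|_*\,dE=0 .
\end{equation}
By (\ref{first}) we may take $f\ge0$ continuous with compact support. As
$L\to\infty$, the norm in (\ref{L1}) converges in law by Lemma \ref{poisson}
and (\ref{rule}). In the limit the off--diagonal entries are centered Poisson
sums with fourth moment $O(\Delta^{-2})$. The diagonal entries are centered
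Poisson sums with variance $O(\Delta^{-1})$.

The means converge as well. Indeed, by (\ref{first}) the pairs with $M_p>K$
contribute $O(1/K)$. The other pairs contribute at most
$C_K\Delta^{-1}\sum_pf(e_p/\Delta)$. By the arcsine law for the
$\ep_\alpha$, the integral of this nonnegative sum over $E\in\mathbb R$ and
$v$ converges to the corresponding integral of its Poisson limit. So the sum
is uniformly integrable, and $E\notin2J$ contributes $o(1)$. This proves
(\ref{L1}).

As a function of $E$, the matrix $A[t/(1+t^2)]$ is, up to sign, the Hilbert
transform of $A[1/(1+t^2)]$. Approximate $\pi\bar w$ in $L^1(dE;C[0,R])$ by a
smooth function of compact support, and let $a_0$ be the corresponding
transform. By (\ref{weak}) with $q=2,4$ and by (\ref{L1}),
$\|A[t/(1+t^2)]-A_0\|_*$ is then as small as we wish in probability. Finally,
\[
A-A'=A\Big[\frac t{1+t^2}\Big]-A_0
+A\Big[\frac{\mathbf 1(|t|>1)}t-\frac t{1+t^2}\Big]
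+\sum_{|e_p|>\Delta}\frac{z\,\phi_p\phi_p^T}{e_p(e_p-z)} .
\]
The function in the second bracket is odd and integrable, so (\ref{L1})
applies to it. The last sum has mean norm $O(1/\Delta)$ by (\ref{first}).
\end{proof}

To switch on the interaction we need bounds that are uniform in $\Delta$. We
identify a function of the mark with the corresponding diagonal matrix.

\begin{lemma}\label{apriori}
Take a finite Poisson process of intensity at most $de\,d\nu$. Let
$\cG=(\diag(e_p)+X-i\Gamma-z)^{-1}$, where $X$ is real symmetric and
$\Gamma\ge0$ is diagonal. Assume that the law of $(X,\Gamma)$, given the
points, depends only on their marks. Then for functions $b\ge0$ of the mark
\[
\EE\tr(b\im\cG)\le\pi\int b\,d\nu,\qquad\text{and}\qquad
\EE\|\Lambda\cG\Lambda\|_\hs^4\le C,
\]
where $C$ depends only on $J$, $R$ and $\eta$.
\end{lemma}

\begin{proof}
By the Mecke formula, a sum over points becomes an integral over an added
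point. We have $\cG_{pp}=1/(e_p-\Sigma)$, where $\im\Sigma>0$ and $\Sigma$
does not depend on $e_p$. Hence $\int\im\cG_{pp}\,de_p=\pi$, which gives the
first bound. For two points, Minami's lemma \cite{minami} states that
\[
\iint\big[\im\cG_{pp}\im\cG_{qq}-(\im\cG_{pq})^2\big]\,de_p\,de_q\le\pi^2 ;
\]
the integrand is nonnegative. Ward's identity
$\im\cG=\cG(\Gamma+\eta)\cG^*$ gives
\[
\sum_{p,q}b_pb_q|\cG_{pq}|^2\le\eta^{-1}\tr(b^2\im\cG).
\]
Therefore
$\EE(\tr b\im\cG)^2\le\pi^2(\int b\,d\nu)^2+\pi\eta^{-1}\int b^2d\nu$. Now use
$\|\Lambda\cG\Lambda\|_\hs^2\le\eta^{-1}\tr(\Lambda^4\im\cG)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{limit}]
Let $\Omega_t$ be a diagonal matrix of independent Brownian motions with
$\Omega_1=\diag(\omega_x)$. Put $G_t=A(1+U\Omega_tA)^{-1}$, so that $G_1=G$.
Define $G'_t$ in the same way from $A'$. We stop when some entry of
$U\Omega_tA_0$ reaches modulus $1/2$, which happens before $t=1$ with
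probability $o(1)$.

We first identify the limit of $G'_t$. Let $\phi$ be the matrix with columns
$\phi_p$, $|e_p|\le\Delta$, and let $X=(1+U\Omega_tA_0)^{-1}=1+o(1)$. The
resolvent identity gives
\begin{equation}\label{wood}
G'_t=A_0X+X\phi\,\cG'_t\,\phi^TX,\qquad
\cG'_t=\big(\diag(e_p)+U\phi^TX\Omega_t\phi-z\big)^{-1}.
\end{equation}
Expand $U\phi^TX\Omega_t\phi$ in powers of $U$. The first order is Gaussian,
and (\ref{rule}) gives its limiting covariance. The second order obeys the law
of large numbers, and the remainder tends to zero. In the limit, at $t=1$, the
off--diagonal entries are the independent Gaussians of (\ref{ens}). The
diagonal entries are independent of them and equal
\begin{equation}\label{shift}
s_p=\sqrt g\int w_p\,dB+\frac{\sqrt{5g}}2\,\|w_p\|_2\,\gamma_p
-g\int a_0w_p\,dy ,
\end{equation}
with a Brownian motion $B$ and independent standard Gaussians $\gamma_p$. For
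$t<1$ the variances and the last term are multiplied by $t$. By (\ref{rule})
and Khintchine's inequality,
$\|G'_t\|_4\le C\|\Lambda\cG'_t\Lambda\|_\hs+o(1)$. By Lemma \ref{apriori},
$\int_0^1\|G'_t\|_4^4\,dt$ is thus bounded in probability as $L\to\infty$,
uniformly in $\Delta$ and $a_0$.

Next we compare $G_t$ with $G'_t$. Both solve
\[
dG=-UG\,d\Omega\,G+U^2G\diag(G)\,G\,dt,\qquad U^2=gR/N .
\]
For matrices with nonnegative entries, the Cauchy--Schwarz inequality gives
\begin{gather*}
N^{-3}\sum_{x,x',x''}\big(f_{xx'}f'_{xx''}f''_{x''x'}\big)^2
\le\|f\|_4^2\|f'\|_4^2\|f''\|_4^2,\\
\|N^{-1}f\diag(f')f''\|_*\le2\|f\|_4\|f'\|_{\rm d}\|f''\|_4 .
\end{gather*}
The first inequality controls the It\^o correction of $\|\cdot\|_4^4$, and the
second controls the drift. For the It\^o correction of the diagonal we use
$N^{-2}\sum(f_{xx'}f'_{xx'})^2\le\|f\|_4^2\|f'\|_4^2$. Let
$\mathcal Y=\|G-G'\|_4^4+\|G-G'\|_{\rm d}^4$. Up to local martingale terms we
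obtain
\begin{align*}
d\|G'\|_{\rm d}^2&\le C\big(\|G'\|_4^4+\|G'\|_4^2\|G'\|_{\rm d}^2\big)\,dt,\\
d\mathcal Y&\le C\big(1+\|G'\|_*^2\big)\,\mathcal Y\,dt
\qquad\text{as long as }\mathcal Y\le1 .
\end{align*}
By Lemma \ref{far}, $\|A\|_*$ is tight and $\|A'\|_*\le\|A\|_*+\delta$ outside
an event of probability $\delta+o(1)$. Apply integrating factors and the
maximal inequality for nonnegative supermartingales. The first line shows that
$\sup_t\|G'_t\|_{\rm d}$ is bounded in probability outside that event,
uniformly in $\delta$ and large $\Delta$. The second line then shows that
$\|G-G'_1\|_*\to0$ in probability, as $L\to\infty$, $\Delta\to\infty$ and
$\delta\to0$ in this order. By (\ref{wood}) and (\ref{rule}), the observables
of $G'_1$ converge to $\im\tr W_j\cG'_1$ and
$\tr W_j\cG'_1W_l(\cG'_1)^*$.

It remains to remove the shifts (\ref{shift}). Given $E$ and $B$, the shifted
points form a Poisson process in which the window $|e|\le\Delta$ is replaced
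by $|e-s|\le\Delta$. Couple it to the unshifted process so that the two agree
on the intersection of the windows. Let $\cG^c$ be the resolvent of this common
part. Each process has a tight number of further points, with tight marks and
$|e|=\Delta+O(1)$. Let $\zeta,\zeta'$ be the coupling vectors of two such
points to the common part, which has $O(\Delta)$ points. Gaussian second
moments and Lemma \ref{apriori} give, in probability,
\[
\|\Lambda\cG^c\zeta\|=O(1),\qquad \zeta^T\cG^c\zeta'=O(\Delta^{1/2}).
\]
For the second estimate we bound the trace by the Hilbert--Schmidt norm times
the square root of the dimension. By Schur's formula, the further points change
$\Lambda\cG^c\Lambda$ by $O(1/\Delta)$ in trace norm.

Thus the L\'evy--Prokhorov distance between the two laws in the theorem tends
to zero when $L\to\infty$ and then $\Delta\to\infty$. Both families are
therefore Cauchy, with the same limit.
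\end{proof}

We now study transport in the ensemble (\ref{ens}). A level $e$ with
self--energy $\Sigma$ enters the resolvent through $1/(e-\Sigma)$. The
principal value integral of this factor over $e$ is $i\pi$, whatever the value
of $\Sigma$ in the upper half plane. Poisson levels therefore act on average
as an absorber, like the Cauchy levels of the Lloyd model \cite{lloyd}. We
replace the absorber by actual levels, one cell after another, and follow a
trace of the resolvent as a martingale. Resolvent martingales along a Gaussian
flow were used in \cite{sw,yy}. From now on constants depend only on $J$ and
$\cE$.

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Let $E$ lie in the middle third $\cE'$ of $\cE$, and let $z=i\eta$. We assume
$j\le l$; the other case is symmetric. Let the marks carry the variables
$u,Z,u',Z'$ of (\ref{shape}). Define disjoint classes $\cC_n$ of marks by
\[
|\ep-E/2|\le1/\ell,\qquad u,u'\in I_n,\qquad
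|Z(t)|,|Z'(t)|\le2(\ell+|t|/\ell)\quad\text{for all }t .
\]
A Brownian motion crosses the line $2(\ell+t/\ell)$ with probability $e^{-8}$.
Hence $c/\ell\le\nu(\cC_n)\le C/\ell$. On $\cC_n$ we have
\[
\big|\ln w(y)+\tfrac12\tau(E/2)|y-n|\big|\le C(\ell+|y-n|/\ell).
\]
Put $\bar w_n=\int_{\cC_n}w\,d\nu$ and $D=e^{C_0\ell}$, with $C_0$ large. For
large $g$, $w\in\cC_n$ and $|n'-n|\le1$ it follows that
\begin{equation}\label{harnack}
w,\bar w_n\ge D^{-1}\ \text{on }I_{n'},\qquad
w,\bar w_n\le De^{-|y-n|/4},\qquad
w\le D\bar w_{n'}+g^{-10}e^{-|y-n|/8}.
\end{equation}
For the last inequality, treat $|y-n|\le100\ell^2$ and $|y-n|>100\ell^2$
separately. We assume $l-j\le g/D^{20}$.

For $j\le n\le l$, give each point with mark in $\cC_n$ an independent arrival
time uniform in $[n,n+1]$. All other points are present from the initial time
$t=j$. Let $\nu_t$ be the intensity of the marks that have not yet arrived.
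Define
\begin{equation}\label{gamma}
\Gamma_p(t)=\pi g\int_0^Rw_p\Big(f+\int w\,d\nu_t\Big)dy,\qquad
f(y)=\frac{D^{20}}g\,\bar w_l(y)+g^{-10}e^{-\operatorname{dist}(y,[j,l])/8}.
\end{equation}
The term $f$ is a weak probe which remains at the final time $t=l+1$. Let
$\cG_t$ be the inverse of $\mathcal H-i\Gamma(t)-i\eta$ restricted to the
points present at time $t$. Ward's identity implies
$\|\Gamma^{1/2}\cG_t\Gamma^{1/2}\|\le1$.

A point $q$ arriving at time $t$ brings a fresh Gaussian coupling vector
$\zeta$, with covariance $S_q=\diag(g\int w_pw_q)$. By (\ref{harnack}),
\begin{equation}\label{dom}
S_q\le\kappa_t\Gamma(t),\qquad
\kappa_t=D\quad(t<l),\qquad \kappa_t=\frac D{l+1-t+D^{20}/g}\quad(t\ge l).
\end{equation}
For $n=j,l$ consider
\[
a_n(t)=\tr W_n\cG_t+i\pi\int w(I_n)\,d\nu_t .
\]
Its initial imaginary part $\rho_n$ is at least $\pi/D$. By Schur's formula,
the arrival of $q$ changes $a_n$ by
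\[
\frac{b_q}{e_q-\Sigma_q},\qquad
b_q=w_q(I_n)+\zeta^T\cG_tW_n\cG_t\zeta,\qquad
\Sigma_q=i\eta+i\Gamma_q+\zeta^T\cG_t\zeta ,
\]
where $\cG_t$ is taken just before the arrival. Between arrivals we have
$\dot\Gamma=-\pi\int S_q\,d\nu$ and hence
$\dot a_n=-i\pi\int\EE_\zeta b_q\,d\nu$. These integrals run over the class
that is currently arriving. The total drift of $a_n$ is therefore
\[
\int d\nu\ \EE_\zeta\,b_q
\Big(\int_{-\Delta}^\Delta\frac{de}{e-\Sigma_q}-i\pi\Big).
\]
For fixed $g,R,\eta$ the bracket is $O(|\Sigma_q|\Delta^{-1}\ln\Delta)$. Let
$\mathcal N$ be the number of points present. In mean square over $\zeta$ we
have $b_q=O(1+\|\Lambda\cG_t\Lambda\|_\hs^2)$ and
$\Sigma_q=O(1+\mathcal N^{1/2}\|\Lambda\cG_t\Lambda\|_\hs)$. By Lemma
\ref{apriori} and H\"older's inequality, the drift has mean modulus
$O(\Delta^{-1/2}\ln\Delta)$. It is negligible as $\Delta\to\infty$.

The martingale part of $a_n$ has predictable quadratic variation of rate at
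most
\begin{equation}\label{qv}
\pi\int d\nu\ \EE_\zeta\frac{|b_q|^2}{\im\Sigma_q}.
\end{equation}
Stop when one of the two processes $\im a_n$ leaves $[\rho_n/2,2\rho_n]$. We
have $|\zeta^T\cG_tW_n\cG_t\zeta|\le\|W_n^{1/2}\cG_t\zeta\|^2$. By
(\ref{dom}) and Ward's identity, this nonnegative Gaussian quadratic form has
mean at most $\kappa_t\im a_n$. Also $w_q(I_n)\le D\le D^2\rho_n$. Before the
stopping time we thus have
\begin{equation}\label{num}
(\EE_\zeta|b_q|^4)^{1/4}\le CD^2\kappa_t\rho_n .
\end{equation}

For $t<l$, (\ref{harnack}) gives $\im\Sigma_q\ge\Gamma_q\ge g/D^2$. For
$t\ge l$ it gives $\im\Sigma_q\ge\Gamma_q\ge1$ and
\[
\EE_\zeta\im\Sigma_q\ge\Gamma_q+\tr(S_q\im\cG_t)\ge\frac gD\im a_l
\ge\frac g{D^2}.
\]
The random part of $\im\Sigma_q$ is $\sum\lambda_n\chi_n^2$ with independent
standard Gaussians $\chi_n$. By (\ref{dom}),
$0\le\lambda_n\le\kappa_t\le g/D^{19}$. Such a sum falls below its mean by
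$2(s\sum\lambda_n^2)^{1/2}$ with probability at most $e^{-s}$ \cite{lm}. So
$\im\Sigma_q\ge g/(2D^2)$ outside probability $\exp(-D^{17}/16)$, which is
less than $g^{-2}$. In both cases
\begin{equation}\label{den}
\big(\EE_\zeta(\im\Sigma_q)^{-2}\big)^{1/2}\le CD^2/g .
\end{equation}

By (\ref{qv})--(\ref{den}), the total quadratic variation is at most
\[
\frac{CD^6\rho_n^2}g\int_j^{l+1}\kappa_t^2\,dt
\le\frac{CD^8\rho_n^2}g\Big(l-j+\frac g{D^{20}}\Big)\le CD^{-12}\rho_n^2 .
\]
This is where the length $g$ appears. Apply Doob's inequality conditionally on
the initial state. With probability at least $1-CD^{-12}-o(1)$ as
$\Delta\to\infty$, the process is not stopped. At the final time, with
$\cG_\circ=\cG_{l+1}$ and $\Gamma=\Gamma(l+1)$, we then have
\begin{equation}\label{flux}
\tr W_j\cG_\circ(\Gamma+\eta)\cG_\circ^*=\im\tr W_j\cG_\circ\ge\frac\pi{2D}.
\end{equation}

We now remove $\eta$ from the middle factor and the probe from the resolvent.
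Let $\Pi$ be the indicator of $\Gamma_p<\eta$, so that
$\Gamma+\eta\le2\Gamma+\eta\Pi$. By Cauchy--Schwarz and Ward's identity,
\[
\eta\tr W_j\cG_\circ\Pi\cG_\circ^*\le
\big(\tr\Pi\im\cG_\circ\big)^{1/2}\big(\tr W_j^2\im\cG_\circ\big)^{1/2}.
\]
Since $\Gamma_p>0$ for every mark, Lemma \ref{apriori} shows that the mean of
this expression tends to zero with $\eta$, uniformly in $\Delta$. The
resolvent $\cG$ of the closed system (\ref{ens}) satisfies
\[
\cG_\circ\Gamma^{1/2}=\cG\,\Gamma^{1/2}
\big(1+i\Gamma^{1/2}\cG_\circ\Gamma^{1/2}\big),
\]
and the last factor has norm at most $2$. Finally $\Gamma\le\sum_nc_nW_n$,
where
\[
c_n=CD^{21}e^{-|n-l|/4}+Cg^{-9}e^{-\operatorname{dist}(n,[j,l])/8}.
\]
Let $E$ be uniform in $\cE'$, fix $\eta$ small, and take $\Delta$ large. Then
(\ref{flux}) gives $\sum_nc_n\tr W_j\cG W_n\cG^*\ge1/(8D)$ with probability at
least $1-CD^{-12}$.

We return to the chain by Theorem \ref{limit} and Markov's inequality. For
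large $L$, with probability at least $1-CD^{-12}$ in $(v,\omega)$, half of the
energies $E\in\cE'$ satisfy
\[
\sum_n\sum_{x\in j,\,x'\in n}c_nL^{-2}|G(x,x')|^2\ge\frac1{9D}.
\]
The eigenvalues outside $\cE$ contribute a bounded operator to $G$, and hence
$o(1)$ to the square root of this sum. The remaining part of the vector
$(\sqrt{c_n}\,G(x,x')/L)$ is the Cauchy transform of an $\ell^2$--valued
measure of total variation at most $\sum_n\sqrt{c_n}\,Q(j,n)$. Apply
(\ref{weak}) to the Poisson integral of that measure. This yields
\[
\sum_n\sqrt{c_n}\,Q(j,n)\ge cD^{-1/2}.
\]
Since $Q\le1$, the terms with $|n-l|>100\ln D$ add up to at most $CD^{-2}$.
Hence $\sum_{|n-l|\le100\ln D}Q(j,n)\ge D^{-12}$. This proves (ii), with any
$C\ge100C_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
For $g=0$ we have $P_j=L^{-2}\sum_{x\in j}\phi_p(x)^2$. Lemma \ref{poisson},
the rule (\ref{rule}) and the uniform integrability shown in Lemma \ref{far}
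give
\[
\EE\,Q(j,l)\to\int_\cE dE\int\sqrt{w(I_j)w(I_l)}\,d\nu_E .
\]
Let $\hat\mu_j=\sup_{I_j}\mu$, so that $w(I_j)\le2\hat\mu_j\hat\mu'_j$. Let
$S$ be the exponential in (\ref{shape}) and $o_n$ the oscillation of $\ln S$
on $I_n$. If $u\in I_n$, then $\hat\mu_j\le e^{o_j}$ and
$\hat\mu_j\le e^{o_n}\sup_{I_j}S$. The $o_n$ have Gaussian tails, and
$\EE\sup_{I_j}S^{1/2}\le Ce^{-|j-u|/16}$. Take the geometric mean of the two
bounds with weights $3/4$ and $1/4$. Cauchy--Schwarz then gives
$\EE\hat\mu_j\le Ce^{-c|j-u|}$. Consequently
$\int(\hat\mu_j\hat\mu_l)^{1/2}d\Theta_\ep\le Ce^{-c|j-l|}$, uniformly in $R$,
and (i) follows.
\end{proof}

To summarize, the band matrix with preferential basis is the scaling limit of
two particles in the bulk of a weakly disordered chain, when the interaction is
Gaussian and of strength $U\sim L_1^{-1/2}$. The independence of its entries
and the Poisson statistics of its diagonal follow from the Hamiltonian. In this
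limit the pair extends over at least $g^{1-o(1)}$ one--particle localization
lengths, which is the exponent predicted in \cite{shep,fmg,fm}. Since $g$ is
arbitrary, the enhancement is unbounded. We have not proved a matching upper
bound on $L_2$, and we do not treat a fixed $U$ as $L_1\to\infty$. The removal
of the band edges enters through the moment bounds of Lemma \ref{reg}. The
randomness of the interaction makes the matrix elements in (\ref{wood})
independent Gaussians. A constant Hubbard interaction approximately conserves
momentum \cite{ps}, and we expect it to require a different limiting ensemble.

\end{document}
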